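\documentclass{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sym}{\operatorname{sym}}

\title{On the Complexity of Model Predictive Funnel Control: Two Decision Variables Suffice for Strong NP-Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model predictive funnel control optimizes only two numbers per sampling step, the slope and the length of a funnel. We determine how hard this is in the worst case, for the standard funnel feedback with scalar cost weights and no outer funnel. We consider linear plants $\dot y=Ay-Bu$ of arbitrary dimension, where the symmetric part of $B$ is the identity and that of $A$ has its spectrum in a fixed interval. The optimal cost lies between the values $V_-<V_+$ of two scalar plants, and $V_+$ can be guaranteed without a model. For every fixed horizon and every small $\eps>0$, it is strongly NP-hard to distinguish optimal cost at most $V_-+\eps$ from optimal cost at least $V_+-\eps$. Moreover, for $\|B\|\le\beta$, finding near-optimal parameters from cost evaluations of fixed accuracy, on a compact set containing all minimizers, takes $2^{\Theta(\sqrt\beta)}$ evaluations in the worst case.
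\end{abstract}

\section{Introduction}

We ask how well the optimization problem in \emph{model predictive funnel control} (MPFC) can be solved. This scheme, due to G\"obel et al.~\cite{MPFC}, applies a funnel controller with boundary $c(T-t)$ and re-optimizes the pair $(c,T)$ at each sampling time. Its authors prove feasibility and convergence, and they bound the closed-loop cost by the predicted cost of the first pair. They expect the optimization to be fast because there are only two decision variables. We establish two sharp limits, on a class of linear plants for which classical model predictive control (MPC) is a convex quadratic program (Definition~\ref{def:class}).
\begin{itemize}
\item One pair, chosen without a model, has cost at most $V_+$ on the whole class, and no plant admits a cost below $V_-$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always improves on $V_+$ by a fixed amount, even on plants whose optimum is almost $V_-$ (Theorem~\ref{thm:NP}).
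\item If the input matrix has norm at most $\beta$, then $2^{\Theta(\sqrt\beta)}$ cost evaluations of fixed accuracy, on a compact set containing all minimizers, are necessary and sufficient for near-optimality. This needs no complexity assumption (Theorem~\ref{thm:query}).
\end{itemize}

\textbf{Funnel control} originates in~\cite{IRS}, and the finite-time version used in MPFC is from~\cite{Lanza}. Other combinations with MPC optimize the input signal itself, see~\cite{FMPC,Thesis}. We know of no earlier complexity bound for MPFC.

\textbf{NP-hardness} is known for static output feedback stabilization, with bounded gains~\cite{BT} and, recently, without constraints~\cite{Lofberg,ACNT}, in~\cite{ACNT} in the strong sense. There, the number of decision variables grows with the instance. The closest result with a fixed number of variables that we know is by Bittel and Kliesch~\cite[Thms.~2 and~3]{BK}, who prove NP-hardness of tuning quantum circuits with one or two parameters. They use frequencies with exponentially large ratios, so this argument does not give strong NP-hardness. Our plants have polynomially bounded data, each cost evaluation takes polynomial time, and the approximation gap is the largest possible.

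The idea is to let the closed loop extract many bits from the single number $c$. The funnel gain depends on the norm of the output, and a skew-symmetric part of the input matrix turns this gain into a rotation speed. This allows us to build a kicked rotor~\cite{Chirikov} that follows any prescribed bit string for a suitable $c$, as in the anti-integrable limit of~\cite{AA}. Further states store the bits and test them against Boolean constraints. As in quantum computation, squared norms act as probabilities, and the PCP theorem supplies the gap. Time dependence is removed by a clock, an idea taken from~\cite{Howland,WWRL}.

These are worst-case results. The hard plants have large dimension and a non-symmetric input matrix of growing norm, and Theorem~\ref{thm:query} shows that this norm has to grow. We use the feedback law of the example in~\cite{MPFC}, scalar weights, and no outer funnel.

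\medskip\noindent
\textbf{Nomenclature.} Norms are Euclidean or spectral, $e_i$ are the standard basis vectors, and $\sym A=(A+A^\top)/2$. The letter $C$ denotes positive constants that may change from line to line. They never depend on the plant or its dimension.

\section{System class and optimization objective}

Fix rational numbers $a_-<a_+$, weights $q,r>0$, a step size $h>0$, and a horizon $H\in\{2h,3h,\dots\}$. Set $a_0=(a_++a_-)/2$ and $d=(a_+-a_-)/2$. We call a matrix $A$ \emph{admissible} if $a_-I\preceq\sym A\preceq a_+I$. Consider
\begin{equation}\label{eq:plant}
\dot y(t)=Ay(t)-Bu(t),\qquad y(0)=y^0\in\R^m.
\end{equation}

\begin{definition}[System class $\cL$]\label{def:class}
A plant~\eqref{eq:plant} belongs to $\cL$ if $A$ is admissible, $B=I-\Omega$ with $\Omega^\top=-\Omega$, and $\|y^0\|=1$. If its data are rational, its \emph{size} is the maximum of $m$ and the moduli of all numerators and denominators.
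\end{definition}

These plants have the high-gain property required in~\cite{MPFC}, since $\langle v,Bv\rangle=\|v\|^2$. The normalization of $y^0$ amounts to rescaling $q$ and $r$. \emph{Polynomial time} means polynomial in the size. The data may thus be written in unary, and hardness is meant in the strong sense.

With the choices $N(s)=s$ and $\alpha_c(s)=2c/(1-s)$ of~\cite[Sec.~5]{MPFC}, the feedback on $[0,T)$ is
\begin{equation}\label{eq:law}
u=\kappa y,\qquad \kappa(t)=\frac{2}{(T-t)(1-w(t)^2)},\qquad w(t)=\frac{\|y(t)\|}{c(T-t)}.
\end{equation}
Let $\ell(t)=q\|y(t)\|^2+r\|u(t)\|^2$ for $t<T$, and $\ell(t)=0$ for $t\ge T$. The feasible set, cost and optimal value of MPFC are
\[
\cF=\{(c,T)\mid 0<T\le H,\ cT>1\},\qquad J(c,T)=c+\int_0^T\ell\,dt,\qquad V=\inf_{\cF}J.
\]
By~\cite[Lem.~6 and its proof]{MPFC}, the infinite-horizon closed-loop cost of MPFC is at most $J(c,T)$, where $(c,T)$ is the pair chosen in the first step. The objective is therefore to find a pair with small $J$. We write $\ell_\pm$, $J_\pm$, $V_\pm$ for the quantities belonging to the scalar plants $\dot y=a_\pm y-u$, $y(0)=1$.

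\section{Methodology}

We first derive bounds that hold on all of $\cL$, and then construct the hard plants.

\subsection{Comparison with Scalar Plants}

Put $K(t)=\int_0^t\kappa\,ds$ and $Z=e^Ky$. Then
\begin{equation}\label{eq:Z}
\dot Z=(A+\kappa\Omega)Z,\qquad Z(0)=y^0.
\end{equation}
The function $\lambda=\log\|Z\|$ satisfies $\lambda(0)=0$ and $a_-\le\dot\lambda\le a_+$. With $x=\log w$ and $G(s,x)=2/(s(1-e^{2x}))$ we have $\kappa=G(T-t,x)$ and
\begin{gather}
x=\lambda-K-\log\bigl(c(T-t)\bigr),\qquad \dot x=\dot\lambda-\frac{1+w^2}{(T-t)(1-w^2)},\label{eq:x}\\
\ell=qc^2(T-t)^2w^2+rc^2\Bigl(\frac{2w}{1-w^2}\Bigr)^2.\label{eq:ell}
\end{gather}
Thus the plant affects the cost only through $\lambda$.

\begin{lemma}\label{lem:comp}
The following hold for $(c,T)\in\cF$ and plants in $\cL$.
\begin{enumerate}
\item[(i)] The solution exists on $[0,T)$, and $w\le\max\{1/(cT),w_0\}$ for a constant $w_0<1$. Moreover, $J_-\le J\le J_+$ and $J_-<J_+$.
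\item[(ii)] There is an integer $C_0$ such that $J_-(c,T)\le V_++1$ implies $c<C_0$ and $cT>1+1/C_0$.
\item[(iii)] Two plants run with the same pair satisfy $|x(t)-x'(t)|\le2\max_{[0,t]}|\lambda-\lambda'|$, where primes refer to the second plant.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By~\eqref{eq:x}, $\dot x\le a_+-1/(H(1-w^2))$, which is negative if $w$ exceeds some $w_0<1$. This gives the bound on $w$, and hence existence. Scalar comparison in~\eqref{eq:x} gives $w_-\le w\le w_+$, with $w_-<w_+$ for $t>0$. Finally,~\eqref{eq:ell} is strictly increasing in $w$.

(ii) Let $\Gamma=V_++1$. Then $1/H<c\le\Gamma$ and $T>1/\Gamma$. On $[0,1/(2\Gamma)]$ we have $|\dot w|\le C/(1-w)$, so $(1-w(t))^2\le(1-w(0))^2+2Ct$. Since $2w/(1-w^2)\ge1/(1-w)-1\ge0$,
\[
\ell_-(t)\ge\frac r{H^2}\Bigl(\frac1{2(1-w(t))^2}-1\Bigr)\ge\frac r{H^2}\Bigl(\frac1{2(1-w(0))^2+4Ct}-1\Bigr).
\]
The integral of the right-hand side diverges as $w(0)\to1$. Hence $w(0)=1/(cT)$ is bounded away from $1$.

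(iii) Let $\delta$ be the maximum. Whenever $K-K'>\delta$ on $[0,t]$,~\eqref{eq:x} gives $x<x'$ and so $\dot K<\dot K'$. Therefore $K-K'\le\delta$, and by symmetry $|K-K'|\le\delta$. Now use~\eqref{eq:x} again.
\end{proof}

Fix $C_0$ as in (ii), as large as desired, and define the compact set
\[
\cK=\{(c,T)\in\cF\mid c\le C_0,\ cT\ge1+1/C_0\}.
\]
Outside $\cK$, every plant has $J>V_++1$. On $\cK$ we have $T>1/C_0$, $w\le\bar w$ for a constant $\bar w<1$, and $\ell\le C$. By dominated convergence, $J$ is continuous, so $V$ is attained in $\cK$. Consequently,
\[
V_-\le V\le V_+,\qquad V_-<V_+,
\]
and a minimizer of $J_+$ has cost at most $V_+$ for every plant in $\cL$. We call it the \emph{model-free pair}. On $\cK$, part (iii) also gives
\begin{equation}\label{eq:lip}
|\ell(t)-\ell'(t)|+(T-t)|\kappa(t)-\kappa'(t)|\le C\max_{[0,t]}|\lambda-\lambda'|.
\end{equation}

\subsection{Sensitivity and Evaluation of the Cost}

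\begin{lemma}\label{lem:eval}
Fix $\eps>0$.
\begin{enumerate}
\item[(i)] There is a constant $C$ such that, for every plant in $\cL$ with $\|B\|\le\beta$, the costs of two pairs in $\cK$ at distance at most $2^{-C\sqrt\beta}$ differ by at most $\eps$.
\item[(ii)] For rational plants in $\cL$ and rational $(c,T)\in\cK$, both $J(c,T)$ and $\int_0^h\ell\,dt$ can be computed to within $\eps$ in time polynomial in the size and the bit length of $(c,T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
As $\ell\le C$, there is a rational constant $\zeta\in(0,1/(2C_0))$ such that every time interval of length $3\zeta$ contributes at most $\eps/4$ to the cost. It suffices to work on $[0,T-2\zeta]$.

(i) Let primes refer to the second pair, where $|T-T'|\le\zeta$. The direction $\hat y=y/\|y\|$ satisfies $\dot{\hat y}=(A+\kappa\Omega-\dot\lambda I)\hat y$, where $\dot\lambda=\langle\hat y,(\sym A)\hat y\rangle$. Put
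\[
\delta_1=\|\hat y-\hat y'\|,\qquad \delta_2=|x-x'|+|c-c'|+|T-T'|.
\]
The function $G$ is Lipschitz on $\{s\ge\zeta,\ x\le\log\bar w\}$, so $|\kappa-\kappa'|\le C\delta_2$. Also $|\dot\lambda-\dot\lambda'|\le C\delta_1$ and $\beta\ge\max\{1,\|\Omega\|\}$. Skew-symmetric matrices acting on $\hat y-\hat y'$ do not contribute to $\dot\delta_1$. Hence, almost everywhere,
\[
\dot\delta_1\le C\delta_1+C\beta\delta_2,\qquad \dot\delta_2\le C\delta_1+C\delta_2.
\]
Thus $\delta=\delta_1/\sqrt\beta+\delta_2$ satisfies $\dot\delta\le C\sqrt\beta\,\delta$, and $\delta(0)\le C(|c-c'|+|T-T'|)$. Since $|\ell-\ell'|\le C\delta_2$, Gronwall's lemma proves the claim.

(ii) We use the standard Taylor method of variable order, cf.~\cite{BGP}. Let $\nu$ be the size, so that $\|A\|,\|B\|\le\nu^2$. Add time and the accumulated cost as states. The vector field is then rational of bounded degree, with denominator $c^2(T-t)^2-y^\top y$. This denominator is bounded away from zero on a complex neighborhood of constant radius of the trajectory. There, the field and its derivative are $O(\nu^2)$.

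Solutions starting within half that radius therefore extend holomorphically, with a uniform bound, to complex time discs of radius $1/(C\nu^2)$. By Cauchy's estimates, a Taylor step of order $l$ and at most half this length has error $O(2^{-l})$. After each step we round to the same accuracy. There are $O(\nu^2)$ steps, and errors are amplified by at most $e^{O(\nu^2)}$. An order $l=O(\nu^2)$ thus keeps the iterates within half the radius and gives the required accuracy. Power series arithmetic yields the Taylor coefficients in polynomially many operations. The numbers involved have polynomial length, since the $j$th derivative requires only $O(j)$th powers of the denominators.
\end{proof}

\subsection{Removing Time Dependence}

Let $\tilde A(t)$, $t\in\R$, be a bounded family of admissible matrices with Lipschitz constant $\Lambda\ge1$. Let $\tilde\Omega$ be skew-symmetric and $\|z^0\|=1$. We want to imitate
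\begin{equation}\label{eq:z}
\dot z=\bigl(\tilde A(t)+\kappa(t)\tilde\Omega\bigr)z,\qquad z(0)=z^0,
\end{equation}
uniformly in the gain $\kappa$. Take an integer $W\ge2$ and admissible matrices $A_j$, $j\in\Z$, with $\|A_j-\tilde A(j/W^3)\|\le\Lambda/W$. Put $R(t)=W^2+\lceil4tW^3\rceil$ and consider
\begin{equation}\label{eq:chain}
\dot y_j=A_jy_j+\tfrac{W^3}2(y_{j-1}-y_{j+1})-(I-\tilde\Omega)u_j,\qquad|j|\le R(H).
\end{equation}
Missing neighbors are zero, $y_j(0)=z^0/W$ for $1\le j\le W^2$, and $y_j(0)=0$ otherwise. The coupling is skew-symmetric, so this plant belongs to $\cL$.

\begin{lemma}\label{lem:clock}
Let $t\le H$ and let $\kappa\colon[0,t]\to\R$ be any continuous function. Let $Z$ solve~\eqref{eq:Z} for the plant~\eqref{eq:chain}. On $[0,t]$, with $C$ depending only on $a_\pm$ and $H$:
\begin{enumerate}
\item[(i)] replacing the $A_j$ with $|j|>R(t)$ by other admissible matrices changes $\log\|Z\|$ by at most $C2^{-tW^3}$;
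\item[(ii)] $\bigl|\log\|Z\|-\log\|z\|\bigr|\le C\Lambda/W$.
\end{enumerate}
\end{lemma}

\begin{proof}
All norms in question are at least $e^{-|a_-|H}$, so it suffices to estimate differences of solutions. Define the skew-adjoint operator $(D\xi)_j=\frac{W^3}2(\xi_{j-1}-\xi_{j+1})$ on square-summable sequences. Its norm, and that of its truncation, is at most $W^3$.

\emph{Step 1:} Expand $Z$ in powers of the coupling by iterating the variation of constants formula. The uncoupled propagator over time $s$ has norm at most $e^{a_+s}$, whatever $\kappa$ is. So the $l$th term has norm at most $C(tW^3)^l/l!$, and it involves only the sites $|j|\le W^2+l$. The terms with $l\le\lceil4tW^3\rceil$ are therefore unaffected by the replacement, and
\[
\sum_{l>4tW^3}\frac{(tW^3)^l}{l!}\le2^{-4tW^3}e^{2tW^3}\le2^{-tW^3}.
\]
This proves (i). The same estimate with $H$ in place of $t$ shows that extending the chain to all $j\in\Z$ changes $Z$ by at most $C2^{-HW^3}\le C/W$. We use the infinite chain from now on.

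\emph{Step 2:} Let $\xi^0_j=1/W$ for $1\le j\le W^2$ and $\xi_j^0=0$ otherwise. Then $\xi(s)=e^{sD}\xi^0$ is a unit vector. Define $(X\xi)_j=jW^{-3}\xi_j$ and $(Y\xi)_j=(\xi_{j-1}+\xi_{j+1})/2$. We have $XD-DX=Y$ and $YD=DY$, so $XD^l\xi^0=(D^lX+lD^{l-1}Y)\xi^0$. Summing the exponential series componentwise gives
\[
\|(X-sI)\xi(s)\|=\bigl\|e^{sD}\bigl(X+s(Y-I)\bigr)\xi^0\bigr\|\le\frac{1+H}W.
\]
Here we used that $\|X\xi^0\|\le1/W$ and that $(Y-I)\xi^0$ has four nonzero entries, each of modulus $1/(2W)$.

The difference $Z-\xi\otimes z$ starts at zero and solves the equation for $Z$ with the forcing term $\bigl((A_j-\tilde A(s))\xi_j(s)z(s)\bigr)_j$. Its norm is at most $\Lambda e^{a_+s}(2+H)/W$. Variation of constants proves (ii).
\end{proof}

\subsection{Encoding Boolean Constraints}

A \emph{$k$-ary constraint system} $\Phi$ in $n$ variables consists of index tuples $(i_{\mu1},\dots,i_{\mu k})\in\{1,\dots,n\}^k$ and sets $\Sigma_\mu\subseteq\{0,1\}^k$, for $\mu=1,\dots,M$. An assignment $b\in\{0,1\}^n$ satisfies constraint $\mu$ if $(b_{i_{\mu1}},\dots,b_{i_{\mu k}})\in\Sigma_\mu$. For probability distributions $P_1,\dots,P_n$ on $\{0,1\}$ put
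\begin{equation}\label{eq:P}
P=\frac1M\sum_{\mu=1}^M\ \sum_{b'\in\Sigma_\mu}\ \prod_{l=1}^kP_{i_{\mu l}}(b'_l).
\end{equation}
If the indices within each tuple are distinct, $P$ is the expected fraction of constraints satisfied by independent bits with these distributions.

\begin{proposition}\label{prop:main}
For every $\eps>0$ there is $\gamma>0$ such that the following holds for each fixed $k$ and all sufficiently large $n$. From a $k$-ary system $\Phi$ one can compute, in time polynomial in $n$ and $M$, a rational plant in $\cL$ of polynomial size with $\|B\|=O(n^2)$. Each $(c,T)\in\cK$ determines distributions $P_1,\dots,P_n$, and:
\begin{enumerate}
\item[(a)] if $P\le\gamma$, then $\int_0^T|\ell-\ell_+|\,dt\le\eps$;
\item[(b)] if $\Phi$ is satisfiable, then $V\le V_-+\eps$;
\item[(c)] changing the sets $\Sigma_\mu$, with the tuples and $(c,T)$ fixed, changes each $P_i(1)$ by at most $1/12$.
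\end{enumerate}
\end{proposition}

\begin{proof}
We may assume $\eps\le1$. After repeating each constraint $M$ times, we may also assume that $M$ is a square.

\emph{Step 1: Constants.} Choose a rational pair with $J_-(c_*,T_*)\le V_-+\eps/3$. By Lemma~\ref{lem:comp}(ii), $(c,T_*)\in\cK$ for $c$ near $c_*$. Let $\gamma\in(0,1/2]$ be rational; it is fixed in Step~3, independently of $k$. Put
\[
\eta=\frac\gamma{6k}\le\frac1{12},\qquad\tau=\min\Bigl\{\frac\eta d,\frac1{2C_0}\Bigr\}.
\]
Let $\bar x,\bar\kappa,\bar K$ on $[0,\tau]$ belong to the scalar plant $\dot y=a_0y-u$ with the pair $(c_*,T_*)$. Extend $\bar\kappa$ continuously to $\R$ by constants. Since $\partial_xG>0$, there are rational $g_0,g_1>0$ such that $g_0\le\partial_xG(T_*-t,x)\le g_1$ on a neighborhood of the graph of $\bar x$. Set
\[
v_0=\frac5{g_0},\quad\Theta=17g_1v_0+1,\quad\sigma=\frac\eta{4\Theta},\quad L=\frac{16v_0}{\sigma\eta},\quad\Delta=\frac\tau{n+1},\quad\omega=\frac L{d\Delta^2}.
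\]
Only $\Delta$ and $\omega$ depend on $n$. We have $\omega=O(n^2)$ and $\omega\Delta\to\infty$.

\emph{Step 2: The plant.} For $1\le i\le n$, let $s_i=i\Delta$ and $s_i'=(i+\sigma)\Delta$. Let $p_i$ be the symmetric tent function of height one on $[s_i,s_i']$, and $p=\sum_ip_i$. Let $f$ be zero up to $5\tau$, one from $6\tau$ on, and affine in between. Put
\[
E=e_2e_1^\top-e_1e_2^\top,\qquad F=e_2e_1^\top+e_1e_2^\top,\qquad\hat E=e_3e_2^\top-e_2e_3^\top.
\]
The building blocks are a \emph{rotor} $\chi\in\R^2$ and \emph{registers} $\rho_i\in\R^3$. All start at $e_1$, and
\begin{equation}\label{eq:blocks}
\dot\chi=\bigl(\omega(\kappa-\bar\kappa)E+d\,pF\bigr)\chi,\qquad
\dot\rho_i=\Bigl(\omega(\kappa-\bar\kappa)E+\frac\pi{\sigma\Delta}p_i\hat E\Bigr)\rho_i.
\end{equation}
We combine them on $\R^2\otimes\bigoplus_{\mu=1}^M(\R^3)^{\otimes k}$. A superscript $(l)$ denotes the action on the $l$th factor of $(\R^3)^{\otimes k}$. With $\Pi_1=e_3e_3^\top$ and $\Pi_0=I-\Pi_1$, define
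\begin{align*}
\tilde\Omega&=\omega\Bigl(E\otimes I+I\otimes\bigoplus_\mu\sum_lE^{(l)}\Bigr),\qquad
\Pi=I\otimes\bigoplus_\mu\sum_{b'\in\Sigma_\mu}\Pi_{b'_1}\otimes\dots\otimes\Pi_{b'_k},\\
\tilde A&=a_0I-\bar\kappa\tilde\Omega+d\,p\,F\otimes I+\frac\pi{\sigma\Delta}\,I\otimes\bigoplus_\mu\sum_lp_{i_{\mu l}}\hat E^{(l)}+d\,f\,(I-2\Pi),
\end{align*}
and $z^0=M^{-1/2}e_1\otimes\bigoplus_\mu e_1^{\otimes k}$. The matrix $\Pi$ is an orthogonal projector that commutes with $\tilde\Omega$. Each $\tilde A(t)$ is admissible, because $\|F\|=\|I-2\Pi\|=1$ and $p,f$ have disjoint supports and values in $[0,1]$. By the product rule, the solution of~\eqref{eq:z} on $[0,\tau]$ is
\begin{equation}\label{eq:tensor}
z=e^{a_0t}M^{-1/2}\,\chi\otimes\bigoplus_\mu\rho_{i_{\mu1}}\otimes\dots\otimes\rho_{i_{\mu k}}.
\end{equation}

Obtain $A_j$ from $\tilde A(j/W^3)$ by replacing $\pi$ and $\bar\kappa(j/W^3)$ with multiples of $1/W$ at distance at most $1/W$. Euler's method computes $\bar\kappa$ to this accuracy in time polynomial in $W$. The rounding changes only the skew-symmetric part, so Lemma~\ref{lem:clock} applies with some $\Lambda=O(n^2)$ independent of the constraints. Choose $W=O(n^4)$ with $W\ge\omega$ such that the error in Lemma~\ref{lem:clock}(ii) is at most $1/\omega$. Our plant is~\eqref{eq:chain}. It has polynomial size, and $\|B\|\le1+(k+1)\omega$.

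From now on, $\kappa$ is the actual gain~\eqref{eq:law} of this plant for a pair in $\cK$, and $z,\chi,\rho_i$ are driven by this gain. Then
\begin{equation}\label{eq:close}
\bigl|\lambda-\log\|z\|\bigr|\le1/\omega\quad\text{on }[0,T).
\end{equation}
The $\rho_i$ are unit vectors, so $P_i(b)=\|\Pi_b\rho_i(\tau)\|^2$, $b\in\{0,1\}$, defines distributions. By~\eqref{eq:P} and~\eqref{eq:tensor}, $P=\|\Pi z(\tau)\|^2/\|z(\tau)\|^2$.

\emph{Step 3: Proof of (a).} After time $\tau$, the matrix in~\eqref{eq:z} commutes with $\Pi$. Hence
\[
\|z\|^2=Pe^{2\lambda_1}+(1-P)e^{2\lambda_2},
\]
where $\lambda_1=\lambda_2=\log\|z\|$ on $[0,\tau]$, and $\dot\lambda_1=a_0-df$, $\dot\lambda_2=a_0+df$ afterwards. Both $|\lambda_1-a_-t|$ and $|\lambda_2-a_+t|$ are at most $12d\tau\le2\gamma$. Let $n$ be so large that $1/\omega\le\gamma$. Then~\eqref{eq:close} gives
\[
\Bigl|\lambda(t)-\tfrac12\log\bigl(Pe^{2a_-t}+(1-P)e^{2a_+t}\bigr)\Bigr|\le3\gamma.
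\]
Comparing with the scalar plants by~\eqref{eq:lip}, we obtain
\begin{equation}\label{eq:switch}
P\le\gamma\ \Rightarrow\ \int_0^T|\ell-\ell_+|\,dt\le C_1\gamma,\qquad
P\ge1-\gamma\ \Rightarrow\ \int_0^T|\ell-\ell_-|\,dt\le C_1\gamma.
\end{equation}
Here $C_1$ depends only on $a_\pm,q,r,H,C_0$. We fix $\gamma\le\eps/(3C_1)$, which proves (a).

\emph{Step 4: The rotor equations.} Let $T=T_*$ and let $c$ vary near $c_*$. Write $\chi=\|\chi\|(\cos\theta,\sin\theta)^\top$ with $\theta$ continuous and $\theta(0)=0$. On $[0,\tau]$ put
\[
\vartheta=\omega(K-\bar K),\qquad v=\omega\Delta\bigl(\log\|\chi\|+\log(c_*/c)\bigr).
\]
These functions depend continuously on $c$. By~\eqref{eq:blocks},
\begin{equation}\label{eq:rotor}
\Delta\dot v=Lp\sin2\theta,\qquad\dot\theta=\dot\vartheta+d\,p\cos2\theta,\qquad|\theta-\vartheta|\le d\tau\le\eta.
\end{equation}
Since $\log\|z\|=a_0t+\log\|\chi\|$, equations~\eqref{eq:x} and~\eqref{eq:close} give
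\[
x-\bar x=\frac v{\omega\Delta}+\frac{\delta-\vartheta}\omega\qquad\text{with }|\delta(t)|\le1.
\]
Consider a time at which $|v|\le17v_0$ and $|\theta|\le\Theta+3$. There $x-\bar x=O(1/n)$. For large $n$, the mean value theorem yields $g\in[g_0,g_1]$ with $\Delta\dot\vartheta=\omega\Delta g(x-\bar x)=gv+O(\Delta)$. So, for large $n$, at every such time
\begin{equation}\label{eq:speed}
|\Delta\dot\theta-gv|\le1,\qquad|\Delta\dot\theta|\le\Theta,\qquad|\Delta\dot\vartheta|\le\Theta.
\end{equation}

\emph{Step 5: Every bit string occurs.} Let $b\in\{0,1\}^n$. Put $s_0'=0$ and $\cI_0=\{c\mid|v(0)|\le v_0\}$. This interval shrinks to $c_*$ as $n\to\infty$. We construct compact intervals $\cI_0\supseteq\cI_1\supseteq\dots\supseteq\cI_n$ such that $c\mapsto v(s_i')$ maps $\cI_i$ onto $[-v_0,v_0]$ and, for $i\ge1$ and $c\in\cI_i$,
\begin{equation}\label{eq:itin}
|\theta-b_i\pi/2|\le\eta\quad\text{and}\quad|v|\le17v_0\qquad\text{on }[s_i,s_i'].
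\end{equation}
We use that a continuous function on a compact interval, whose range contains a given compact interval, maps some compact subinterval exactly onto it.

Suppose $\cI_{i-1}$ is given. On $[s_{i-1}',s_i]$, whose length lies between $\Delta/2$ and $\Delta$, the function $v$ is constant. The angle starts in $[-\eta,\pi/2+\eta]$. By~\eqref{eq:speed} and continuity, $|\theta|\le\Theta+2$ throughout. If $v=\pm v_0$, then $\pm\Delta\dot\theta\ge4$, so $\theta$ moves by at least $2$ in the respective direction. As $2>\pi/2+3\eta/2$, some compact interval $\cI\subseteq\cI_{i-1}$ is mapped onto $[-\eta/2,\eta/2]$ by $c\mapsto\theta(s_i)-b_i\pi/2$.

Let $c\in\cI$ and consider $[s_i,s_i']$, on which $p$ has integral $\sigma\Delta/2$. As long as $|\theta-b_i\pi/2|\le\eta$, we have $|\sin2\theta|\le2\eta$, and~\eqref{eq:rotor} gives $|v|\le v_0+L\sigma\eta=17v_0$. By~\eqref{eq:speed}, $\theta$ then moves by at most $\sigma\Theta=\eta/4$. It therefore stays within $3\eta/4$ of $b_i\pi/2$, and~\eqref{eq:itin} follows.

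Now take two values of $c\in\cI$ with $\theta(s_i)-b_i\pi/2=\pm\eta/2$. For both, $|\sin2\theta|\ge\sin(\eta/2)\ge\eta/4$ on $[s_i,s_i']$, and the signs are opposite. So $v$ changes by at least $L\sigma\eta/8=2v_0$, once upwards and once downwards. The range of $v(s_i')$ on $\cI$ thus contains $[-v_0,v_0]$, which yields $\cI_i$.

\emph{Step 6: Proof of (b).} Let $b$ satisfy $\Phi$ and take $c\in\cI_n$. Up to time $s_i$ we have $\rho_i=(\cos\vartheta,\sin\vartheta,0)^\top$. On $[s_i,s_i']$, the term with $\hat E$ in~\eqref{eq:blocks} alone would rotate $e_2$ into $e_3$ and fix $e_1$. The term $\dot\vartheta E$ changes the result by at most $\int_{s_i}^{s_i'}|\dot\vartheta|\,dt\le\eta/4$. Afterwards the third coordinate is constant. Since $|\vartheta(s_i)-b_i\pi/2|\le2\eta$,
\[
|e_3^\top\rho_i(\tau)-b_i|\le3\eta,\qquad\text{so}\qquad P_i(b_i)\ge1-6\eta.
\]
Hence $P\ge(1-6\eta)^k\ge1-\gamma$. By~\eqref{eq:switch} and continuity of $J_-$, for large $n$,
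\[
V\le J(c,T_*)\le J_-(c,T_*)+\eps/3\le V_-+\eps.
\]

\emph{Step 7: Proof of (c).} Let primes refer to the plant with the changed sets. For large $n$ we have $R(\tau)/W^3\le5\tau$, so $A_j=A_j'$ for $|j|\le R(\tau)$. We first change the matrices while keeping the gain, using Lemma~\ref{lem:clock}(i). We then change the gain, using variation of constants in~\eqref{eq:Z}. Together with~\eqref{eq:lip}, this gives
\[
|\kappa(t)-\kappa'(t)|\le C\max_{[0,t]}|\lambda-\lambda'|\le C2^{-\tau W^3}+C\omega\int_0^t|\kappa-\kappa'|\,ds,\qquad t\le\tau.
\]
By Gronwall's lemma and~\eqref{eq:blocks}, $\|\rho_i(\tau)-\rho_i'(\tau)\|\le C\omega e^{C\omega}2^{-\tau W^3}$. As $W\ge\omega$, this tends to zero for $n\to\infty$, uniformly on $\cK$.
\end{proof}

\section{Main Results}

Theorem~\ref{thm:NP} shows that the guarantee of the model-free pair cannot be improved efficiently. Theorem~\ref{thm:query} determines the effort needed. We use the PCP theorem in its quasi-linear form.

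\begin{lemma}[{Dinur~\cite{Dinur}, building on~\cite{BS}}]\label{lem:PCP}
For every $\gamma>0$ there are $k$ and a polynomial-time map from 3-CNF formulas with $n_1$ clauses to $k$-ary constraint systems in $n\le n_1(\log n_1)^{O(1)}$ variables, with distinct indices in each tuple, with the following property. Satisfiable formulas give satisfiable systems. For unsatisfiable formulas, every assignment satisfies at most a fraction $\gamma$ of the constraints.
\end{lemma}

The cited result has $\gamma=1/2$. Taking all conjunctions of $j$ constraints gives $\gamma=2^{-j}$ without new variables. Repeated indices can be merged, and tuples can be padded with variables that the constraint ignores.

For the statement on the closed loop, let $U_+$ be the least value of $\int_0^h(qy^2+ru^2)\,dt$ over all inputs of $\dot y=a_+y-u$, $y(0)=1$. The scalar Riccati equation gives
\begin{equation}\label{eq:U}
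U_+=\frac q{a_\star\coth(a_\star h)-a_+},\qquad a_\star=\sqrt{a_+^2+q/r}.
\end{equation}

\begin{theorem}\label{thm:NP}
Let $0<\eps<(V_+-V_-)/5$, and consider rational plants in $\cL$.
\begin{enumerate}
\item[(i)] It is strongly NP-hard to distinguish plants with $V\le V_-+\eps$ from plants with $V\ge V_+-\eps$.
\item[(ii)] Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns a pair with $J(c,T)\le V_+-\eps$ for every plant with $V\le V_-+\eps$.
\item[(iii)] Unless $\mathrm P=\mathrm{NP}$, for every implementation of MPFC that computes its first pair in polynomial time and chooses it in $\cK$, there is a plant with $V\le V_-+\eps$ on which the cost incurred on $[0,h]$ exceeds $U_+-\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\gamma$ from Proposition~\ref{prop:main} for $\eps/4$. Given a formula, apply Lemma~\ref{lem:PCP} and then the proposition, adding unused variables if $n$ is too small. If the formula is satisfiable, then $V\le V_-+\eps/4$. Otherwise $P\le\gamma$ for every pair in $\cK$, since $P$ is an average over assignments. In that case, for all $(c,T)\in\cK$,
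\begin{equation}\label{eq:no}
J(c,T)\ge V_+-\eps/4,\qquad\int_0^h\ell\,dt\ge\int_0^h\ell_+\,dt-\eps/4\ge U_+-\eps/4.
\end{equation}
As $V$ is attained in $\cK$, this proves (i).

Suppose an algorithm as in (ii) exists. Run it up to its time bound, and reject the formula unless it returns a pair in $\cK$. Compute the cost of this pair to within $\eps/4$ by Lemma~\ref{lem:eval}(ii). The result is at most $V_+-3\eps/4$ for satisfiable formulas. By~\eqref{eq:no}, it is at least $V_+-\eps/2$ for the others. This decides satisfiability in polynomial time. The same argument with $\int_0^h\ell\,dt$ and $U_+$ proves (iii).
\end{proof}

The gap in (i) is the largest possible, since $V\in[V_-,V_+]$ on all of $\cL$. The restriction to $\cK$ in (iii) excludes only pairs whose predicted cost is worse than that of the model-free pair on every plant. For fixed $a_-$ and $a_+\to\infty$, we have $V_+\ge U_+\to\infty$, while $V_-$ does not change. So, unless $\mathrm P=\mathrm{NP}$, the MPFC problem for linear plants has no polynomial-time approximation within any constant factor.

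Next, we consider optimizers that see the plant only through simulations. An \emph{$\eps$-oracle} returns, for a query $(c,T)\in\cK$, some number within $\eps$ of $J(c,T)$.

\begin{theorem}\label{thm:query}
Let $0<\eps<(V_+-V_-)/5$. There is a constant $C$ such that (i) and (ii) hold for all sufficiently large $\beta$.
\begin{enumerate}
\item[(i)] For every plant in $\cL$ with $\|B\|\le\beta$, a grid search with at most $2^{C\sqrt\beta}$ queries to any $\eps$-oracle finds a pair with $J\le V+3\eps$. For rational plants of size $\nu$, this takes time $2^{C\sqrt\beta}\nu^{O(1)}$.
\item[(ii)] Consider any randomized algorithm that accesses the plant only through at most $2^{\sqrt\beta/C}$ queries. There are a plant in $\cL$ of size polynomial in $\beta$, with $\|B\|\le\beta$ and $V\le V_-+\eps$, and an $\eps$-oracle, for which the returned pair has $J\ge V_+-\eps>V+3\eps$ with probability at least $1-2^{-\sqrt\beta/C}$.
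\item[(iii)] Under the exponential time hypothesis, no deterministic algorithm with full access to the plant performs the task of Theorem~\ref{thm:NP}(ii) in time $2^{O(\|B\|^\alpha)}\nu^{O(1)}$ for any $\alpha<1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Use a rational grid of mesh $2^{-C\sqrt\beta}$ through the point $(C_0,H)$. Rounding both coordinates of a minimizer upwards gives a grid point in $\cK$. By Lemma~\ref{lem:eval}(i), its cost is at most $V+\eps$. The grid point in $\cK$ with the smallest oracle value thus has cost at most $V+3\eps$. Lemma~\ref{lem:eval}(ii) gives the time bound.

(ii) We hide a minimizer, in the manner of~\cite{NY}.

\emph{Step 1:} Take $\gamma$ from Proposition~\ref{prop:main} and $k$ with $(3/4)^k\le\gamma$. For $b\in\{0,1\}^n$, let $\Phi_b$ have one constraint for each tuple $(i_1,\dots,i_k)\in\{1,\dots,n\}^k$, with $\Sigma=\{(b_{i_1},\dots,b_{i_k})\}$. Choose $n$ proportional to $\sqrt\beta$ such that the associated plants have $\|B\|\le\beta$. Each $\Phi_b$ is satisfiable, so $V\le V_-+\eps$. Formula~\eqref{eq:P} becomes
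\[
P=\Bigl(\frac1n\sum_{i=1}^nP_i(b_i)\Bigr)^k.
\]

\emph{Step 2:} Fix $(c,T)\in\cK$ and draw $b$ uniformly. Let $P_i^0$ be the distributions for the plant of $\Phi_{(0,\dots,0)}$. The variables $P_i^0(b_i)\in[0,1]$ are independent with mean $1/2$. By Hoeffding's inequality, their average is at most $2/3$ except with probability $e^{-n/18}$. In that case, Proposition~\ref{prop:main}(c) gives $P\le(2/3+1/12)^k\le\gamma$. By part (a), $|J(c,T)-J_+(c,T)|\le\eps$.

\emph{Step 3:} Let the oracle return $J_+(c,T)$ whenever this is within $\eps$ of $J(c,T)$, and $J(c,T)$ otherwise. Fix the random choices of the algorithm and run it with the answers $J_+$. Its queries and its output do not depend on $b$. By Step~2, except with probability $(2^{\sqrt\beta/C}+1)e^{-n/18}$, this is also the run against the oracle, and the output has $J\ge V_+-\eps$. For outputs outside $\cK$ the last inequality always holds. Averaging over the random choices yields a single $b$ with the same bound. For large $C$ and $\beta$, the bound is at most $2^{-\sqrt\beta/C}$.

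(iii) In the proof of Theorem~\ref{thm:NP} we have $\|B\|=O(n^2)\le n_1^2(\log n_1)^{O(1)}$. Such an algorithm would therefore decide 3-SAT with $n_1$ clauses in time $2^{o(n_1)}$. By the sparsification lemma~\cite{IPZ}, this contradicts the exponential time hypothesis.
\end{proof}

\section{Example}

We evaluate the gap for the tuning of~\cite[Sec.~5]{MPFC}, namely $q=1$, $r=0.2$, $h=0.25$, $H=5$, and take $a_-=0$, $a_+=100$. For $\dot y=-u$ and $(c,T)=(2,1)$,~\eqref{eq:x} gives $w\le(1-t)/2$. Hence $|y|\le(1-t)^2$, $|u|\le\frac83(1-t)$, and
\[
V_-\le2+\tfrac15+\tfrac15\cdot\tfrac{64}{27}<2.7,
\]
whereas~\eqref{eq:U} gives $U_+>40$. Unless $\mathrm P=\mathrm{NP}$, every implementation as in Theorem~\ref{thm:NP}(iii) thus incurs a cost above $40$ in the first sampling interval on some plant for which exactly optimized MPFC costs less than $2.7$ over the infinite horizon.

\section{Conclusion and Outlook}

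Having only two decision variables does not make the MPFC problem tractable, even for linear plants and a fixed horizon. On the class $\cL$, the model-free cost guarantee is the best that can be ensured in polynomial time unless $\mathrm P=\mathrm{NP}$, even when a much better pair exists. The number of simulations needed is exponential in $\sqrt{\|B\|}$ in the worst case, and it is bounded independently of the dimension. Our results leave open how the effort grows with $H$ for bounded $B$, and whether the problem remains hard for symmetric $B$.

\end{document}
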